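# Exact group recovery in wide panels of extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panels of block maxima are often analyzed by sorting the individuals into latent groups that share a generalized extreme value regression. The existing consistency theorem for this model fixes the number of individuals $N$ while the number of periods $T$ grows. It also assumes an integrable log-likelihood, which excludes the usual case of a parameter-dependent support. We remove this assumption and determine how fast $N$ may grow. When the individuals are linked by unobserved stationary ergodic shocks, such as a spatial random field, exact recovery of the groups has a sharp threshold at $\log N=I^*T$, where $I^*$ is a Chernoff information computed conditionally on the shocks. A two-stage algorithm attains the threshold for all shape parameters, without a parametric model for the dependence. The threshold is never below its value under independence. In contrast, the global maximizer of the quasi-likelihood can fail when $N$ is only polynomial in $T$.

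## 1. Introduction

Records of extreme events are short, but they are often available for many stations or assets at once. Pooling similar individuals is then a natural way to improve estimates of risk. Dupuis, Engelke and Trapin (2023), henceforth DET, formalize this idea in a panel of generalized extreme value (GEV) regressions whose coefficients are constant within $G$ latent groups. They fit it with an EM-type algorithm based on the independence quasi-likelihood. Their Theorem 1 gives consistency of the coefficients and of the groups for stationary ergodic data, with $G$ known, $N$ fixed and $T\to\infty$.

Three issues remain. First, the theorem requires a finite expected log-likelihood at every parameter value. This fails whenever a true shape is nonzero and the location can be shifted in both directions, because an endpoint of the support can then be moved inward. Second, its proof concerns the global maximizer, which a single run of the algorithm need not find. Third, it does not cover wide panels, although the temperature data of DET have more stations than years. Their simulations also suggest that cross-sectional dependence makes the groups easier to find, an effect that a result for fixed $N$ does not measure.

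Grouped panels with growing $N$ have been studied by Bonhomme and Manresa (2015), Su, Shi and Phillips (2016) and, for general M-estimators, Liu et al. (2020). Ando and Bai (2016) and Mugnier (2022) include common shocks that enter through a linear index. These papers give sufficient conditions for correct classification rather than a sharp threshold. For extremes, Bücher, Segers and Staud (2025) prove consistency of GEV regression without latent groups, while Chen, Oesting and Zhou (2025), Wang et al. (2025) and Yoshida, Momoki and Kawano (2026) group individuals by their tail index. The closest optimality result is that of Dreveton et al. (2024). They show that the information of Chernoff (1952) bounds the clustering error for independent individuals, and they attain the bound in Laplace and exponential family mixtures. To our knowledge, no sharp threshold is available for grouped regressions under shocks of unknown form.

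We first give an algorithm whose actual output satisfies the conclusion of the theorem of DET, with no condition on the likelihood. Its coefficients are consistent for any growth of $N$ and any dependence between individuals (Theorem 1). Our main result, Theorem 2, concerns individuals that are independent given common shocks. A second stage learns the effect of the shocks from the cross-section and recovers every group membership if
$$\limsup_{T\to\infty}T^{-1}\log N<I^*,$$
with $I^*$ defined in (3) below. No method can guarantee this if $\liminf T^{-1}\log N>I^*$. Refining a consistent partition by likelihood ratios is a known strategy (Gao et al., 2017). The difficulty here is that the relevant likelihood is nonparametric, changes in every period, and is estimated at no known rate.

Section 2 presents the model and the algorithm. Section 3 quantifies the gain from dependence, and Section 4 shows why the estimator of DET has to be modified. Section 5 discusses what remains open. The assumptions, the two theorems and all proofs are in the Appendix.

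## 2. A grouped panel with common shocks

### 2.1. The grouped panel GEV regression model

Let $H(y\mid x,\vartheta)$ be the GEV distribution function
$$\exp\Big\{-\Big(1+\xi\,\frac{y-\mu}{\sigma}\Big)_+^{-1/\xi}\Big\},\qquad \mu=e_\mu(\kappa^\top x),\quad \sigma=e_\sigma(\gamma^\top x),\quad \xi=e_\xi(\delta^\top x),$$
with the usual limit at $\xi=0$. Here $x\in\mathbb R^K$, $\vartheta=(\kappa,\gamma,\delta)\in\Theta\subset\mathbb R^P$, the links are continuous and $e_\sigma>0$. Both $H$ and its quantile function $H^{-1}$ are jointly continuous in their arguments. We observe $(Y_{i,t},X_{i,t})$ for $i\le N$ and $t\le T$, where
$$Y_{i,t}\mid X_{i,t}\sim H(\cdot\mid X_{i,t},\theta^0_{\tau^0_i}).\tag{1}$$
The coefficients $\theta^0=(\theta^0_1,\dots,\theta^0_G)$ and the assignments $\tau^0\in\{1,\dots,G\}^N$ are unknown. All limits are for $T\to\infty$ with $N=N_T$. We write $\operatorname{err}(\tau)$ for the number of indices with $\tau_i\ne\tau_i^0$, minimized over relabelings of the groups.

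Individuals in one group need not be identically distributed. Each has a type $z_i$ in a compact metric space $\mathcal Z$, which may contain its coordinates, its time-invariant covariates and unobserved features of its covariate process.

### 2.2. Cross-sectional dependence

Write $Y_{i,t}=H^{-1}(U_{i,t}\mid X_{i,t},\theta^0_{\tau^0_i})$ with $U_{i,t}$ uniform. For the main result we suppose that there is an unobserved stationary ergodic sequence of shocks $F=(F_t)$. Given $F$, the pairs $(X_{i,t},U_{i,t})$ of an individual are independent over time, with
$$(X_{i,t},U_{i,t})\mid F\ \sim\ Q(\cdot\mid z_i,F_t)\otimes C_{\tau^0_i}(\cdot\mid z_i,F_t).\tag{2}$$
The kernels $Q$ and $C_g$ are unknown and need not have densities. The law $C_g$ may vary continuously with an observed part $\zeta_i=\zeta(z_i)$ of the type, which we call the site.

The independence, equicorrelated Gaussian and Gumbel copulas in the simulations of DET have this form with a single site. So does any spatial model $U_{i,t}=\Psi(F_t(\zeta_i),\varepsilon_{i,t})$ with $\Psi$ continuous, $F_t$ a sample-continuous random field and $\varepsilon_{i,t}$ independent noise. An example is the max-stable model of Reich and Shaby (2012) with continuous kernels.

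Let $J_g(\cdot\mid z,f)$ be the law of $(X,Y)$ induced by (2) for group $g$, type $z$ and shock $f$. For laws $J,J'$ with densities $j,j'$, put $\mathcal H_s(J,J')=\int j^{1-s}j'^{\,s}$. We define
$$I^*=\inf_{z\in\mathcal Z}\min_{g\ne h}I(z,g,h),\qquad I(z,g,h)=\sup_{0<s<1}\mathbb E\big[-\log\mathcal H_s\{J_g(\cdot\mid z,F_1),J_h(\cdot\mid z,F_1)\}\big].\tag{3}$$
The value $+\infty$ is allowed. The expectation is outside the logarithm because all individuals experience the same path of shocks.

### 2.3. A two-stage algorithm

Fix a continuous, strictly increasing distribution function $W$ on $\mathbb R$. The first stage uses the loss
$$\rho(y,x,\vartheta)=\int\big(\mathbb I\{y\le v\}-H(v\mid x,\vartheta)\big)^2\,dW(v),$$
the weighted ranked probability score of Matheson and Winkler (1976). It is continuous and takes values in $[0,1]$. Put
$$S_i(\vartheta)=\frac1T\sum_t\rho(Y_{i,t},X_{i,t},\vartheta),\qquad S(\theta)=\frac1N\sum_i\min_gS_i(\theta_g).$$
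Let $\mathcal A_k$ be the partition of $\mathbb R$ into $2^k$ intervals, closed on the right, with cut points $W^{-1}(j2^{-k})$. Let $A_k(y)$ be the cell containing $y$.

0. **Initialization.** Draw $R_T$ independent starting values from a fixed distribution with support $\Theta^G$, where $R_T\to\infty$ arbitrarily slowly.

1. **Iteration.** From each starting value, repeat the following two steps any finite number of times.

   1.1 **Assignment.** Put each $i$ in a group $g$ minimizing $S_i(\theta_g)$.

   1.2 **Update.** Replace each $\theta_g$ by a value in $\Theta$ that does not increase the total loss of its group.

   Let $\tilde\theta$ be the final value with the smallest $S$, and let $\tilde\tau$ be the corresponding assignment.

2. **Shock estimation.** Let $m=\lceil\max(\sqrt N,N/T)\rceil$. Let $\tilde{\mathcal N}_{i,g}$ consist of the $m$ individuals with $\tilde\tau_j=g$ whose sites are nearest to $\zeta_i$, with ties broken by index. Set
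$$\hat C_{i,t,g}(u)=\frac1m\sum_{j\in\tilde{\mathcal N}_{i,g}}\mathbb I\{H(Y_{j,t}\mid X_{j,t},\tilde\theta_g)\le u\}.$$
If the group has fewer than $m$ members, set $\hat C_{i,t,g}(u)=u$.

3. **Reassignment.** For $k=1,\dots,\lfloor\log_2T\rfloor$ and $A\in\mathcal A_k$, let $\hat q_{i,t,g}(A)$ be $4^{-k}$ plus the increment over $A$ of $v\mapsto\hat C_{i,t,g}\{H(v\mid X_{i,t},\tilde\theta_g)\}$. This function is set to $0$ at $-\infty$ and $1$ at $+\infty$. Compute
$$\hat L_i(g)=\sum_t\log\hat q_{i,t,g}\{A_k(Y_{i,t})\},\qquad \hat\tau_i^{(k)}\in\arg\max_g\hat L_i(g),$$
$$\hat B_k=\sum_i\sum_{g\ne h}\ \inf_{0<s<1}\ \prod_t\sum_{A\in\mathcal A_k}\hat q_{i,t,g}(A)^{1-s}\,\hat q_{i,t,h}(A)^s .$$
Return $\hat\tau=\hat\tau^{(k)}$ for the first $k$ with $\hat B_k\le e^{-T/k}$. If there is none, return $\hat\tau=\tilde\tau$.

The quantity $\hat B_k$ estimates a bound on the expected number of errors at resolution $k$. Below the threshold, stopping as soon as it is small keeps $k$ bounded in probability. This is why no rate of convergence is needed in Steps 1 and 2.

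Theorem 1 in Appendix A.1 shows that $\tilde\theta\xrightarrow{p}\theta^0$ and $\operatorname{err}(\tilde\tau)=o_p(N)$ for every sequence $N_T$. Theorem 2 in Appendix A.2 shows that
$$\mathbb P\{\operatorname{err}(\hat\tau)=0\}\to1\quad\text{if } N\to\infty\text{ and }\limsup T^{-1}\log N<I^*,$$
and that $I^*$ cannot be increased even if the coefficients and the shocks are revealed. Below the threshold, any estimator refitted on the groups $\hat\tau$ therefore equals its version for known groups with probability tending to one.

## 3. Effect of dependence on group recovery

Let $I_0$ be the value of (3) when every $C_g$ is replaced by the uniform law and $Q$ is unchanged. It is the threshold under the independence copula.

**Proposition 1.** *Under Assumption 3 of the Appendix, $I^*\ge I_0$.*

The gain can be large. Consider two groups without covariates, with $\xi=0$, a common scale $\sigma$ and locations $d\sigma$ apart. Let the $U_{i,t}$ have a Gumbel copula with parameter $\alpha\ge1$. Then $C_g(u\mid F_t)=\exp\{-F_t(-\log u)^\alpha\}$, with $F_t$ positive stable of index $1/\alpha$ (Marshall and Olkin, 1988). Given $F_t$, the variable $e^{-\alpha Y_{i,t}/\sigma}$ is exponential, and the rates in the two groups have ratio $e^{\alpha d}$. Hence $\mathcal H_s=e^{s\alpha d}/(1-s+se^{\alpha d})$, and optimizing over $s$ gives
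$$I^*=\log\frac{e^{\alpha d}-1}{\alpha d}-1+\frac{\alpha d}{e^{\alpha d}-1}.$$
For $d=1$, the critical number of periods is about $8.1\log N$ under independence and $2.1\log N$ for $\alpha=2$. The copula here is the same for all individuals and by itself carries no information about the groups.

Theorem 2 also covers dependence that has no representation by shocks. Suppose that the vectors $(U_{1,t},\dots,U_{N,t})$ are independent over time and independent of the covariates and their shocks, with an arbitrary copula. The algorithm with $\hat C_{i,t,g}(u)=u$ then recovers the groups whenever $\limsup T^{-1}\log N<I_0$. Thus $I_0$ is the exact worst-case threshold over all copulas, and independence is least favorable.

## 4. Limits of the quasi-likelihood

A single random start does not give consistency even for fixed $N$. Take four independent i.i.d. Gumbel series with known unit scale and locations $0,1,3,3$, and let $G=3$. A uniformly drawn assignment gives the wrong partition $\{1,2\},\{3\},\{4\}$ with probability $6/81$. The location fitted to $\{1,2\}$ tends to $\log\{2/(1+e^{-1})\}$. The Kullback–Leibler divergence from location $a$ to location $b$ is $e^{b-a}-1-(b-a)$. For individuals 1 and 2 it is below $0.2$ at this limit and above $4$ at location $3$, so with probability tending to one they do not move. Individuals 3 and 4 already have their own maximum likelihood estimates, and the iteration stops at the wrong partition.

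In wide panels, even global optimization is not enough.

**Proposition 2.** *Consider two groups of equal size without covariates, with known $\xi=-1/4$ and $\sigma=1/4$. Let the upper endpoints, which are estimated in $[-1,2]$, be $0$ and $1$. Let the periods be independent, with a Gumbel copula of parameter $\alpha>1$ across individuals. If $N/T^\alpha\to\infty$, then with probability at least $1/2-o(1)$ no global maximizer of the quasi-likelihood over $(\theta,\tau)$ has the true partition.*

Under a common shock the score is of order $N\sqrt T$ rather than $\sqrt{NT}$. About half of the time it pushes an endpoint against the largest observations, and it then pays to expel the individuals that hold them. In the same model $I^*\ge I_0>0$, so our algorithm succeeds for exponentially large $N$. The shape $-1/4$ is close to the estimates that DET report for minimum temperatures.

## 5. Discussion

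The number of individuals that a panel of extremes can classify without error is exponential in its length, and common shocks can only raise the exponent. Attaining this exponent requires neither a parametric copula nor a restriction on the shape.

As in the theorem of DET, we take $G$ as known and the GEV model as exact. The sharp constant requires serial dependence to act through the shocks. For general geometrically mixing series, Theorem 1 gives a sufficient condition that is within logarithmic factors of the order $\log N\asymp T$. We do not treat the boundary case $T^{-1}\log N\to I^*$. Our results are asymptotic, and the behavior of the stopping rule in short panels remains to be studied.

## Appendix

### A.1. Consistency of the first stage

Types and assignments are deterministic and may change with $T$. The number of groups, the coefficients and the laws introduced below do not. We abbreviate "with probability tending to one" by w.h.p.

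**Assumption 1:** $\Theta$ and $\mathcal Z$ are compact. For each $z$ and $g$, $P_{z,g}$ is the law of a stationary ergodic sequence $(Y_t,X_t)$ with $Y_t\mid X_t\sim H(\cdot\mid X_t,\theta_g^0)$, and its finite-dimensional distributions are weakly continuous in $z$. The series of individual $i$ has law $P_{z_i,\tau_i^0}$. The empirical distribution of the $(z_i,\tau^0_i)$ converges weakly to a law $\pi$ that gives positive mass to every group.

Define
$$D_{z,g}(\vartheta)=\mathbb E_{z,g}\int\{H(v\mid X_1,\vartheta)-H(v\mid X_1,\theta^0_g)\}^2dW(v),\qquad M(\theta)=\int\min_hD_{z,g}(\theta_h)\,d\pi(z,g).$$

**Assumption 2:** (i) $D_{z,g}(\theta^0_h)>0$ for all $z$ and $g\neq h$. (ii) $M(\theta)=0$ only if $\theta$ is a relabeling of $\theta^0$.

Nothing is assumed here about the joint law of different individuals. For fixed $N$, these assumptions follow from Assumptions 1, 2 and 5 of DET. Take $\mathcal Z=\{1,\dots,N\}$ and $z_i=i$, and for $g\ne\tau^0_i$ let $P_{i,g}$ be the law of some member of group $g$. If our Assumption 2 failed, a pair $(\theta,\tau)$ that is not a relabeling of the truth would give the same conditional laws. It would then give the same expected log-likelihood, contrary to their Assumption 5.

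**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N=N_T$ be arbitrary.*

*(a) After relabeling, $\tilde\theta\xrightarrow{p}\theta^0$, and $\operatorname{err}(\tilde\tau)=o_p(N)$. In particular, $\operatorname{err}(\tilde\tau)=0$ w.h.p. if $N$ is fixed.*

*(b) Suppose that for some $c>0$ the strong mixing coefficient of every $P_{z,g}$ at lag $n$ is at most $e^{-cn}$. If $\log N=o\{T/(\log T\log\log T)\}$, then $\operatorname{err}(\tilde\tau)=0$ w.h.p.*

**Proof.** We first show that every bounded continuous function $\phi(y,x,\vartheta)$ satisfies
$$\sup_{z}a_T(z)\to0,\qquad a_T(z)=\mathbb E_{z,g}\sup_\vartheta\Big|\frac1T\sum_t\phi(Y_t,X_t,\vartheta)-\mathbb E_{z,g}\phi(Y_1,X_1,\vartheta)\Big|.\tag{A.1}$$
For fixed $z$, $a_T(z)\to0$ by the ergodic theorem in the separable Banach space of continuous functions on $\Theta$. By weak continuity, the centering is jointly continuous in $(z,\vartheta)$ and each $a_n$ is continuous. Cutting the sum into blocks of length $n$ gives $a_T\le a_n+2n\|\phi\|_\infty/T$. For $\varepsilon>0$, finitely many of the open sets $\{a_n<\varepsilon\}$ cover $\mathcal Z$, and (A.1) follows.

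Expanding the square shows that $\mathbb E_{z,g}\rho(Y_1,X_1,\vartheta)=\mathbb E_{z,g}\rho(Y_1,X_1,\theta^0_g)+D_{z,g}(\vartheta)$. These expectations are uniformly continuous in $(z,\vartheta)$. By (A.1) and the convergence to $\pi$, there is thus a constant $c_0$ with
$$\sup_\theta|S(\theta)-c_0-M(\theta)|\xrightarrow{p}0 .$$
The iteration never increases $S$. Hence $M(\tilde\theta)$ is at most the minimum of $M$ over the starting values, plus $o_p(1)$. This minimum tends to zero in probability, because $M$ is continuous, $M(\theta^0)=0$ and $R_T\to\infty$. Compactness and Assumption 2(ii) give $\tilde\theta\xrightarrow{p}\theta^0$ after a relabeling, which we use from now on.

As in Bonhomme and Manresa (2015), we bound the errors uniformly over a neighborhood of $\theta^0$. Let $d\in(0,1]$ be the minimum of $D_{z,g}(\theta^0_h)$ over $z$ and $g\ne h$, and put
$$\phi_{g,h}(y,x)=\min_{\|\vartheta-\theta^0_h\|\le\delta}\rho(y,x,\vartheta)-\max_{\|\vartheta-\theta^0_g\|\le\delta}\rho(y,x,\vartheta).$$
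This function is continuous and $|\phi_{g,h}|\le1$. As $\delta\downarrow0$, its mean under $P_{z,g}$ increases to $D_{z,g}(\theta_h^0)$. By Dini's theorem we can fix $\delta$ so that the mean is at least $d/2$ for all $z$ and $g\ne h$. Then, w.h.p.,
$$\#\{i:\tilde\tau_i\ne\tau_i^0\}\le\sum_i\sum_{h\ne\tau^0_i}\mathbb I\Big\{\sum_t\phi_{\tau^0_i,h}(Y_{i,t},X_{i,t})\le0\Big\}.\tag{A.2}$$
By (A.1) the right side has mean $o(N)$, which proves (a).

For (b) we use Theorem 1 of Merlevède, Peligrad and Rio (2009). It states that the sum of $T\ge4$ centered variables, bounded by $b$ and mixing at the stated rate, is at least $x$ in absolute value with probability at most
$$\exp\{-c'x^2/(Tb^2+bx\log T\log\log T)\},$$
where $c'>0$ depends only on $c$. With $b=2$ and $x=dT/2$, the right side of (A.2) has mean $o(1)$. ∎

### A.2. The threshold for exact recovery

We use the same symbol for a law on $(0,1)$ and its distribution function on $\mathbb R$. We write $X$ for the collection of all covariates.

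**Assumption 3:** $(F_t)$ is a stationary ergodic sequence in a Polish space. The probability kernels $Q(\cdot\mid z,f)$ on $\mathbb R^K$ and $C_g(\cdot\mid z,f)$ on $(0,1)$ are weakly continuous in $z$, and
$$\mathbb E\{C_g(u\mid z,F_1)\mid Q(\cdot\mid z,F_1)\}=u,\qquad 0<u<1.\tag{A.3}$$
For each $i$, the covariates $X_{i,1},\dots,X_{i,T}$ are independent given $F$, with laws $Q(\cdot\mid z_i,F_t)$. The variables $U_{i,1},\dots,U_{i,T}$ are independent given $(F,X)$, with laws $C_{\tau_i^0}(\cdot\mid z_i,F_t)$. Each $P_{z,g}$ is the law of a series generated in this way.

**Assumption 4:** The individuals are independent given $F$. The kernels $C_g$ depend on $z$ only through $\zeta(z)$, where $\zeta$ is a continuous map into a metric space. Under $\pi$, the law of $\zeta(z)$ within each group has support $\zeta(\mathcal Z)$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Suppose either that Assumption 4 holds and $N\to\infty$, or that all $C_g$ are uniform and Step 2 is replaced by $\hat C_{i,t,g}(u)=u$. If $\limsup T^{-1}\log N<I^*$, then $\operatorname{err}(\hat\tau)=0$ w.h.p. Moreover, whenever $\log N=O(T)$ and $c<I^*$, we have $\operatorname{err}(\hat\tau^{(k)})=o_p(Ne^{-cT})$ for every sufficiently large fixed $k$.*

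*(b) Suppose that Assumption 4 holds and $I^*<c<\liminf T^{-1}\log N$. Let $\check\tau$ be any estimator, which may use $\theta^0$, the kernels, the types and the shocks. Then the types and groups of the first $\lfloor N/T\rfloor$ individuals can be chosen so that $\operatorname{err}(\check\tau)\ge Ne^{-cT}\to\infty$ w.h.p. This choice preserves Assumptions 1–4, $\pi$ and $I^*$.*

The proof uses two lemmas and two consequences of Assumption 3. First, $J_g(\cdot\mid z,f)$ is weakly continuous in $z$. Second, (A.3) makes $U_{i,t}$ uniform and independent of $X_{i,t}$, whatever the type and group. For all $z$, $g$ and $v$ we therefore have, almost surely,
$$C_g(\cdot\mid z,F_1)\text{ has no atom at }H(v\mid x,\theta^0_g)\text{ for }Q(\cdot\mid z,F_1)\text{-almost all }x.\tag{A.4}$$

Call a bounded measurable function $\varphi(f,z,x,y)\ge0$ *admissible* if, for every $z$ and $g$, almost surely $\varphi(F_1,\cdot)$ is upper semicontinuous at $(z,x,y)$ for $J_g(\cdot\mid z,F_1)$-almost all $(x,y)$. Write $\varphi[i,t]=\varphi(F_t,z_i,X_{i,t},Y_{i,t})$ and $J_g\varphi(z,f)=\int\varphi(f,z,x,y)\,J_g(dx,dy\mid z,f)$.

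**Lemma 1.** *Let admissible functions $\varphi_n$ decrease to $\varphi$.*

*(i) If $\mathbb E\log J_g\varphi(z,F_1)<a$, there is a neighborhood $O$ of $z$ such that, for all large fixed $n$,*
$$\sum_{i:\,z_i\in O,\ \tau_i^0=g}\ \prod_t\varphi_n[i,t]=o_p(Ne^{aT}).$$

*(ii) Suppose that $\log N=O(T)$ and $J_g\varphi(z,F_1)=0$ almost surely for all $z,g$. For every $\varepsilon>0$ and all large fixed $n$, $\max_iT^{-1}\sum_t\varphi_n[i,t]\le\varepsilon$ w.h.p.*

**Proof.** (i) By monotone convergence, $\mathbb E\log J_g\varphi_n(z,F_1)<a$ for some $n$. It suffices to treat this $n$. By the portmanteau theorem, $J_g\varphi_n(\cdot,F_1)$ is almost surely upper semicontinuous at $z$.

Only countably many types occur in the sequence of panels. Let $\Phi_r(f)$ be the supremum of $\log J_g\varphi_n(z',f)$ over $z'=z$ and all such types within distance $r$ of $z$. It is measurable and bounded above, and $\Phi_r(F_1)$ decreases almost surely to $\log J_g\varphi_n(z,F_1)$ as $r\downarrow0$. Fix $r$ with $\mathbb E\Phi_r(F_1)<a$, and let $O$ be the open ball of radius $r$. Given $F$, the sum has mean at most $N\exp\sum_t\Phi_r(F_t)$. By the ergodic theorem this is $o(Ne^{aT})$ almost surely. The conditional Markov inequality proves (i).

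(ii) Apply (i) to $e^{\lambda\varphi_n}$ with $a=1$, and cover $\mathcal Z$ by finitely many neighborhoods. This gives $\lambda\max_i\sum_t\varphi_n[i,t]\le\log N+T$ w.h.p. for large $n$. Take $\lambda$ large. ∎

**Lemma 2.** *In either setting of Theorem 2(a), let $\log N=O(T)$. For all $g$ and $v\in\mathbb R$,*
$$\max_i\frac1T\sum_t\Big|\hat C_{i,t,g}\{H(v\mid X_{i,t},\tilde\theta_g)\}-C_g\{H(v\mid X_{i,t},\theta^0_g)\mid z_i,F_t\}\Big|\xrightarrow{p}0 .$$

**Proof.** Put $C_{i,t}=C_g(\cdot\mid z_i,F_t)$ and
$$\psi_r(x,y)=\max_{\|\vartheta-\theta_g^0\|\le r}|H(y\mid x,\vartheta)-H(y\mid x,\theta^0_g)|.$$
The function $\psi_r$ is continuous and decreases to zero as $r\downarrow0$. We claim that for every $\delta>0$, w.h.p. there are numbers $e_{i,t}\ge0$ with $\max_iT^{-1}\sum_te_{i,t}\le5\delta$ and
$$C_{i,t}(u-2\delta)-e_{i,t}\le\hat C_{i,t,g}(u)\le C_{i,t}(u+2\delta)+e_{i,t}\qquad\text{for all }i,t\text{ and }u\in[0,1].\tag{A.5}$$
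In the second setting this is trivial. In the first, let $\mathcal N_i$ be defined like $\tilde{\mathcal N}_{i,g}$ but with the true groups, so that it is deterministic. We pass from $\hat C_{i,t,g}$ to $C_{i,t}$ in four steps.

*Neighbors.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\mathbb E_{z,g'}\exp(-d\phi_{g',h}/4)\le1-d^2/16$ for all $z$ and $g'\neq h$. By Jensen's inequality, Lemma 1(i) applies to this exponential with $a=-d^2/16$. A finite cover of $\mathcal Z$ shows that the right side of (A.2) is $o_p(Ne^{-d^2T/16})$, hence $o_p(m)$. The group sizes are of order $N$ and $m=o(N)$, so correcting one label replaces at most one neighbor. Using $\mathcal N_i$ instead of $\tilde{\mathcal N}_{i,g}$ therefore changes $\hat C_{i,t,g}$ by at most $\delta$, uniformly and w.h.p.

*Residuals.* By Lemma 1(ii) there is $r$ with $\max_jT^{-1}\sum_t\psi_r(X_{j,t},Y_{j,t})\le\delta^2$ w.h.p. Also $\|\tilde\theta_g-\theta^0_g\|\le r$ w.h.p. Let $b_{i,t}$ be the proportion of $j\in\mathcal N_i$ with $|H(Y_{j,t}\mid X_{j,t},\tilde\theta_g)-U_{j,t}|>\delta$. Then $\max_iT^{-1}\sum_tb_{i,t}\le\delta$ w.h.p. Replacing the residuals by the $U_{j,t}$ costs a shift of $\delta$ in the argument and an additive error $b_{i,t}$.

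*Sampling.* Let $b'_{i,t}$ be the supremum distance between the empirical distribution function of $(U_{j,t})_{j\in\mathcal N_i}$ and its mean given $F$. All $U_{j,t}$ are independent given $F$, so symmetrization and Doob's inequality give $\mathbb E(b'_{i,t}\mid F)\le4/\sqrt m$. Changing one of the $mT$ variables changes $T^{-1}\sum_tb'_{i,t}$ by at most $1/(mT)$. For large $m$, McDiarmid's inequality gives
$$\mathbb P\Big(\max_i\frac1T\sum_tb'_{i,t}>\delta\Big)\le Ne^{-\delta^2mT/2}\to0 .$$

*Sites.* Let $w_r(f)$ be the largest Lévy distance between the laws $C_g(\cdot\mid z,f)$ at two sites at most $r$ apart. Continuity and compactness give $w_r(f)\downarrow0$ as $r\downarrow0$. Choose $r$ with $\mathbb P\{w_r(F_1)\ge\delta\}<\delta$. Cover $\zeta(\mathcal Z)$ by finitely many open balls of radius $r/2$. By Assumption 4, each contains a proportion of group $g$ that is eventually bounded away from zero. Since $m=o(N)$, all sites in $\mathcal N_i$ are eventually within $r$ of $\zeta_i$, for every $i$. Replacing the conditional mean by $C_{i,t}$ then costs a shift of $\delta$ and an additive error $\delta+\mathbb I\{w_r(F_t)\ge\delta\}$. By the ergodic theorem, this error averages to at most $2\delta$ w.h.p. This proves (A.5).

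Now let $\omega_\delta(f,z,x)$ be the mass that $C_g(\cdot\mid z,f)$ gives to the closed interval with center $H(v\mid x,\theta^0_g)$ and radius $2\delta+\psi_\delta(x,v)$. It is upper semicontinuous in $(z,x)$. By (A.4), its decreasing limit as $\delta\downarrow0$ satisfies the condition of Lemma 1(ii). Given $\varepsilon$, we can thus choose $\delta\le\varepsilon$ with $\max_iT^{-1}\sum_t\omega_\delta[i,t]\le\varepsilon$ w.h.p. If (A.5) holds and $\|\tilde\theta_g-\theta^0_g\|\le\delta$, each summand in the lemma is at most $\omega_\delta[i,t]+e_{i,t}$. The maximum is therefore at most $6\varepsilon$ w.h.p. ∎

**Proof of Theorem 2(a).** Both assertions concern the case $\log N=O(T)$. For given $(f,z,x)$, let $p_g$ be the law with distribution function $v\mapsto C_g\{H(v\mid x,\theta_g^0)\mid z,f\}$. For $A\in\mathcal A_k$ and fixed $g,h,s$, put
$$q_g(A)=p_g(A)+4^{-k},\qquad r_k(f,z,x)=\sum_{A\in\mathcal A_k}q_g(A)^{1-s}q_h(A)^s.$$
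Let $q_{i,t,g}$ be $q_g$ evaluated at $(F_t,z_i,X_{i,t})$. Define $L_i$ and $B_k$ like $\hat L_i$ and $\hat B_k$, with $q$ in place of $\hat q$. Then $B_k$ is a function of $(F,X)$.

*Step 1: the effect of estimation.* Fix $k$. Both $q$ and $\hat q$ are at least $4^{-k}$. Lemma 2, applied at the finitely many cut points, gives
$$\Delta_k:=\max_i\sum_t\max_{g,A}|\log\hat q_{i,t,g}(A)-\log q_{i,t,g}(A)|=o_p(T).$$
Moreover, $|\hat L_i(g)-L_i(g)|\le\Delta_k$ and $|\log\hat B_k-\log B_k|\le\Delta_k$.

*Step 2: $B_k$ bounds the errors.* For $\eta>0$, let $E_{k,\eta}$ count the pairs $(i,h)$ with $h\ne\tau_i^0$ and $L_i(h)-L_i(\tau_i^0)\ge-2\eta T$. On $\{\Delta_k\le\eta T\}$ we have $\operatorname{err}(\hat\tau^{(k)})\le E_{k,\eta}$. Given $(F,X)$, the responses of an individual in group $g$ are independent with laws $p_g$. Since $p_g\le q_g$,
$$\sum_Ap_g(A)\{q_h(A)/q_g(A)\}^s\le r_k.$$
Markov's inequality, optimized over $s$ for each pair, yields
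$$\mathbb E(E_{k,\eta}\mid F,X)\le e^{2\eta T}B_k.\tag{A.6}$$

*Step 3: $B_k$ is small for large $k$.* Each cell of $\mathcal A_k$ splits into two cells of $\mathcal A_{k+1}$, and $2\cdot4^{-k-1}\le4^{-k}$. Hölder's inequality therefore gives $r_{k+1}\le r_k\le3/2$.

Put $\nu=p_g+p_h+W$, and note that $q_g(A)=p_g(A)+2^{-k}W(A)$. The ratios $q_g\{A_k(y)\}/\nu\{A_k(y)\}$ lie in $[0,1]$. By martingale convergence they tend to $dp_g/d\nu$ for $\nu$-almost all $y$, and likewise for $h$. Hence $r_k\downarrow\mathcal H_s(p_g,p_h)$. All the laws $J_{g'}$ have covariate marginal $Q$, so the integral of this limit under any of them is $\mathcal H_s(J_g,J_h)$. Also $r_k$ is admissible, since by (A.4) the cell probabilities are continuous at $(z,x)$ for almost all $x$.

Let $c<I^*$. For each $z$ and $g\neq h$, definition (3) provides an $s$ for which Lemma 1(i) applies to $(r_k)$ with $a=-c$. A finite cover of $\mathcal Z$ gives
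$$B_k=o_p(Ne^{-cT})\quad\text{for all large fixed }k.\tag{A.7}$$
Using (A.7) with some $c'\in(c,I^*)$, and (A.6) with $2\eta=c'-c$, proves the second assertion.

*Step 4: the stopping rule.* Fix any $k$ and take $\eta=1/(4k)$. If $\Delta_k\le\eta T$ and $\hat B_k\le e^{-T/k}$, then $B_k\le e^{-3\eta T}$. This last event is determined by $(F,X)$, so (A.6) gives
$$\mathbb P\{\hat B_k\le e^{-T/k},\ \operatorname{err}(\hat\tau^{(k)})>0\}\le\mathbb P(\Delta_k>\eta T)+e^{-\eta T}\to0.\tag{A.8}$$
Now let $\beta=\limsup T^{-1}\log N<c<I^*$. Choose $k_0$ such that (A.7) holds and $1/k_0<c-\beta$. By Step 1, $\hat B_{k_0}\le e^{-T/k_0}$ w.h.p., so w.h.p. the algorithm stops at some $k\le k_0$. Summing (A.8) over $k\le k_0$ proves the first assertion. ∎

**Proof of Theorem 2(b).** We combine a reduction to independent binary tests, as in Dreveton et al. (2024), with the change of measure behind the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998). Both are applied conditionally on $F$.

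Choose $z,g,h$ with $I:=I(z,g,h)<c$, and put
$$\lambda_t(s)=\log\mathcal H_s\{J_g(\cdot\mid z,F_t),J_h(\cdot\mid z,F_t)\},\qquad \Lambda(s)=\mathbb E\lambda_1(s)\in[-I,0].$$
Almost surely, $\lambda_t$ is a finite log-Laplace transform on $(0,1)$, so it is convex and differentiable. By monotone convergence of difference quotients, so is $\Lambda$. The ergodic theorem at rational $s$ and convexity show that, for almost every $F$, $T^{-1}\sum_t\lambda_t(s)\to\Lambda(s)$ for all $s\in(0,1)$. Fix such an $F$.

Let $j_g$ and $j_h$ be the conditional densities of the whole series of an individual of type $z$ in the two groups. Put $a_T=\int\min(j_g,j_h)$, and $L=\log(j_h/j_g)$ on $\{j_gj_h>0\}$. Let $\nu_s$ be the law with density proportional to $j_g^{1-s}j_h^s$. For small $|r|$,
$$T^{-1}\log\mathbb E_{\nu_s}e^{rL}\to\Lambda(s+r)-\Lambda(s).$$
Markov's inequality with small $r$ of either sign gives $L/T\to\Lambda'(s)$ in $\nu_s$-probability. Since
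$$a_T=e^{\sum_t\lambda_t(s)}\,\mathbb E_{\nu_s}\min\{e^{-sL},e^{(1-s)L}\},$$
it follows that
$$\liminf T^{-1}\log a_T\ge-I-\max\{s\Lambda'(s),-(1-s)\Lambda'(s)\}.$$
If $\Lambda'$ has a zero, we choose $s$ there. Otherwise $\Lambda'$ has constant sign, and we let $s\downarrow0$ if it is positive and $s\uparrow1$ if it is negative. As $\Lambda'$ is nondecreasing, the maximum tends to zero. Thus $a_T\ge e^{-IT-o(T)}$ almost surely.

Give the first $n=\lfloor N/T\rfloor$ individuals type $z$, and assign them to $g$ or $h$ by independent fair coins. As $n=o(N)$, this does not affect $\pi$. Given $F$ and all the data, these labels are independent. Any guess of the $i$th label is wrong with probability at least $\min(j_g,j_h)/(j_g+j_h)$, evaluated at the $i$th series. Given $F$, these lower bounds are i.i.d. with mean $a_T/2$.

Given $F$, the number of errors of each of the $G!$ relabelings of $\check\tau$ therefore stochastically dominates a binomial variable with parameters $n$ and $a_T/2$. We have $Ne^{-cT}\to\infty$, and $na_T/(Ne^{-cT})\to\infty$ almost surely. Chebyshev's inequality and a union bound give $\mathbb P\{\operatorname{err}(\check\tau)<Ne^{-cT}\}\to0$. This probability is an average over the coins, so for each $T$ some deterministic assignment makes it no larger. ∎

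### A.3. Proofs of the propositions

**Proof of Proposition 1.** Fix $z,g,h,s$ and write $Q=Q(\cdot\mid z,F_1)$. Let $r_k^0$ and $J^0_g$ be $r_k$ and $J_g$ computed with uniform $C_g$ and $C_h$. The function $r_k$ is concave in the cell probabilities. By (A.3), their means given $Q$ are the cell probabilities of the uniform case. Hence $\mathbb E(\int r_k\,dQ\mid Q)\le\int r_k^0\,dQ$. Letting $k\to\infty$ gives $\mathbb E\{\mathcal H_s(J_g,J_h)\mid Q\}\le\mathcal H_s(J_g^0,J_h^0)$. Jensen's inequality for $-\log$ completes the proof. ∎

**Proof of Proposition 2.** Let $n=N/2$. In the first group $Y_{i,t}=-Z_{i,t}$, where $\mathbb P(Z_{i,t}>w)=e^{-w^4}$. The Gumbel copula gives $Z_{i,t}^{4\alpha}=E_{i,t}/F_t$, with independent standard exponential $E_{i,t}$ and positive stable $F_t$. At endpoint $b$, such an observation has log-likelihood $\ell(Z_{i,t}+b)$. Here $\ell(w)=\log(4w^3)-w^4$ for $w>0$, and $\ell=-\infty$ otherwise. Sums and minima below run over the first group and all periods.

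The score $\ell'(w)=3/w-4w^3$ is strictly decreasing, and $\ell'(Z_{i,t})$ has mean zero and finite variance. Thus $\mathbb E\{\ell'(Z_{i,t})\mid F_t\}$ is a strictly increasing function of $F_t$, with variance $v\in(0,\infty)$. For $\Sigma=\sum\ell'(Z_{i,t})$, conditional independence gives
$$\frac{\Sigma}{n\sqrt T}=\frac1{\sqrt T}\sum_t\mathbb E\{\ell'(Z_{1,t})\mid F_t\}+O_p(n^{-1/2})\xrightarrow{d}N(0,v).\tag{A.9}$$
The minimum $Z_*=\min Z_{i,t}$ satisfies $\mathbb P(Z_*>w)=\exp(-Tn^{1/\alpha}w^4)$. Since $n^{1/\alpha}/T\to\infty$, we can choose $\delta=\delta_T\in(0,1]$ with $Z_*=o_p(\delta)$ and $\sqrt T\delta\to0$.

Put $\mathcal L_0=\sum\ell(Z_{i,t})$ and suppose that $\Sigma<0$. Under the true partition, a finite likelihood requires $b>-Z_*$. By concavity, the first group then contributes at most
$$\mathcal L_0+|\Sigma|Z_*.\tag{A.10}$$
The best endpoint $\hat b_2$ for the true second group exceeds all its observations, so $\hat b_2\in[0,2]$ w.h.p.

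Now use the endpoints $-\delta$ and $\hat b_2$. Move to the second group every individual of the first that has $Z_{i,t}\le2\delta$ for some $t$. For an observation $Z$ of an individual that stays, Taylor's formula gives
$$\ell(Z-\delta)\ge\ell(Z)-\delta\ell'(Z)-6\delta^2(Z^{-2}+Z^2).$$
For an individual that moves, the bound $-\delta\ell'(Z)\le4Z^3\le(Z+2)^4$ gives
$$\ell(Z+\hat b_2)\ge\ell(Z)-(Z+2)^4\ge\ell(Z)-\delta\ell'(Z)-2(Z+2)^4.$$
The members of the true first group thus contribute at least $\mathcal L_0+\delta|\Sigma|-R$, where $R\ge0$ is the sum of the remainder terms. The periods are independent and $\mathbb P(Z_{i,t}\le2\delta)\le16\delta^4$, so
$$\mathbb ER=O(nT\delta^2+nT^2\delta^4)=o(n\sqrt T\delta).$$
The contribution of the true second group is unchanged. By (A.10), the new configuration exceeds every configuration with the true partition by at least $|\Sigma|(\delta-Z_*)-R$. By (A.9), the probability that $\Sigma<0$ and this difference is positive tends to $1/2$. ∎
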